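# A Note on Nonsummable Errors in the Forward-Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

### Abstract

The convergence theorem of Raguet for the preconditioned forward-Douglas–Rachford algorithm, which finds a zero of $\sum_{i=1}^n A_i+B+C$, requires summable errors. We determine how far this requirement can be relaxed. Let $\varepsilon_k$ bound the error at iteration $k$, and let the relaxation parameters stay away from the ends of their range. Under the hypothesis that gives strong convergence in that theorem, $\varepsilon_k=o(k^{-3/4})$ is enough, whereas $\varepsilon_k=k^{-3/4}$ is not. For the class of problems in which one operator is strongly monotone, the necessary and sufficient condition is $\sum_{j<k}\varepsilon_j(k-j)^{-1/4}\to0$. Under a domain qualification, which covers the convex optimization setting of that theorem, each problem obeys an alternative. Either it is well-posed, and all errors tending to zero are tolerated, or it is not, and no nonsummable error bound guarantees convergence.

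## 1 Introduction and Motivation

Raguet (2019) studies the preconditioned *forward-Douglas–Rachford* algorithm for the inclusion, in a real Hilbert space $\mathcal H$,

$$\text{find } x\in\operatorname{zer}M,\qquad M\stackrel{\text{def}}{=}\sum_{i=1}^n A_i+B+C, \tag{P1}$$

where the $A_i$ and $C$ are maximally monotone and $B$ is cocoercive. The companion convex problem, with $f$ smooth, is

$$\text{find } x\in\arg\min F,\qquad F\stackrel{\text{def}}{=}\sum_{i=1}^n g_i+f+h. \tag{P2}$$

The method descends from those of Raguet et al. (2013), Briceño-Arias (2015), and Davis and Yin (2017). Its convergence theorem (Raguet, 2019, theorem 3.1) assumes that the errors made in evaluating the operators, weighted by the relaxation parameters, are summable. The iterates then converge weakly, and they converge strongly if one of the operators is uniformly monotone.

Summability has been the standard requirement since Rockafellar (1976) and Eckstein and Bertsekas (1992). It already excludes an inner solver of accuracy $1/k$. Later work has enlarged the range of step sizes (Dao and Phan, 2021; Aragón-Artacho and Torregrosa-Belén, 2022), let them vary (Atenas et al., 2026), and covered other splitting patterns (Dao et al., 2026).

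Several works go beyond summability. Vanishing errors are harmless for a contraction, and Cortild and Peypouquet (2024) treat square-summable perturbations of quasi-contractive iterations. However, strong monotonicity of one operator does not make the present iteration contractive. Alves et al. (2024) use relative error criteria, which tie the errors to the iterates. Zaslavski (2011) and Le et al. (2026) obtain approximate solutions from proximal methods with persistent errors, the latter by regularization. Closest to our estimates are two results. Bravo et al. (2019) bound the residual of an inexact averaged iteration by convolving the errors with a kernel of order $k^{-1/2}$. Davis and Yin (2017) show that error-free iterates approach the solution at rate $k^{-1/4}$ when one operator is strongly monotone. We are not aware of a result identifying the error bounds under which the unmodified algorithm converges.

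We give two such results. The first adds no hypothesis on the problem. It weakens summability in the strong convergence part of Raguet's theorem. Under strong monotonicity, it bounds the distance to the solution by convolving the errors with a kernel of order $k^{-1/4}$, and a single example shows that the resulting condition is exact.

The second concerns problems satisfying a domain qualification. For these, no intermediate behavior occurs: a problem that tolerates one nonsummable error bound tolerates every vanishing one. This happens exactly when the problem is well-posed, a property of the sum $M$ alone.

We recall the underlying inequalities in § 2. The results are stated and proved in § 3, except for the example, which is in § 4.

## 2 Errors in Averaged Iterations

### 2.1 Two Dissipation Inequalities

Let $\beta\in\,]0,1]$, and let $R$ be a $\beta$-cocoercive operator on a real Hilbert space, that is

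$$q(z,z')\stackrel{\text{def}}{=}\langle Rz-Rz'\mid z-z'\rangle\ge\beta\|Rz-Rz'\|^2 .$$

Given relaxation parameters $\rho_k\in\,]0,2\beta[$, set

$$T_k\stackrel{\text{def}}{=}\mathrm{Id}-\rho_kR,\qquad \tau_k\stackrel{\text{def}}{=}\rho_k(2\beta-\rho_k)\in\,]0,1],\qquad t_k\stackrel{\text{def}}{=}\sum_{j=0}^{k-1}\tau_j. \tag{2.1}$$

Expanding the squares, and using $T_kz-z=-\rho_kRz$ in the second line, gives the classical inequalities

$$\|T_kz-T_kz'\|^2\le\|z-z'\|^2-\frac{\tau_k}{\beta}\,q(z,z'), \tag{2.2}$$

$$\|RT_kz\|^2\le\|Rz\|^2-\frac{\tau_k}{\beta\rho_k^2}\,q(T_kz,z). \tag{2.3}$$

An *exact orbit* is a sequence satisfying $z_{k+1}=T_kz_k$ from some starting time on. By (2.3), $\|Rz_k\|$ is nonincreasing along it. By (2.2), a perturbed orbit differs from the exact orbit issued from one of its points by at most the sum of the perturbations made since then.

### 2.2 Forgetting Past Errors

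The last observation is the usual reason for assuming summability, and the variable $z$ may indeed keep every error forever. In a splitting algorithm, however, the output is a function $Yz$ of this variable. Strong monotonicity of one operator gives, up to a constant, $\|Yz-Yz'\|^2\le q(z,z')$.

Then (2.2) bounds the sum of squares of the distances between the outputs of two exact orbits, and (2.3) bounds the sum of squares of their increments in time. Together these control the distance at the final time. Since $R$ is not linear, errors cannot simply be superposed. We shall group them by age, on a geometric scale, and compare the exact orbits attached to successive groups.

## 3 Preconditioned Forward-Douglas–Rachford with Nonsummable Errors

### 3.1 Inexact Scheme and Convergence Results

We keep the setting of Raguet (2019). The orthogonal projector onto a closed subspace $\mathcal H_i$ is $P_{\mathcal H_i}\colon x\mapsto x^{\mathcal H_i}$. The operators $L$, $\Gamma$ and $W_i$ are bounded, linear and selfadjoint, and $L$ and $\Gamma$ are strongly positive.

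(H1) $B\colon\mathcal H\to\mathcal H$ satisfies $\langle Bx-By\mid x-y\rangle\ge\langle L^{-1}(Bx-By)\mid Bx-By\rangle$ for all $x,y$.

(H2) $C$ and the $A_i$ are maximally monotone, and $A_i=P_{\mathcal H_i}A_iP_{\mathcal H_i}$.

(H3) $\operatorname{zer}M\neq\emptyset$.

The following qualification is used only in our second theorem. It holds, for instance, if a point of $\operatorname{dom}C$ is interior to every $\operatorname{dom}A_i$.

(H4) The cone $V\stackrel{\text{def}}{=}\bigcup_{s>0}s\mathcal D$ is a closed subspace, where
$$\mathcal D\stackrel{\text{def}}{=}\big\{\big((x-y_i)^{\mathcal H_i}\big)_{1\le i\le n}\ \big|\ x\in\operatorname{dom}C,\ y_i\in\operatorname{dom}A_i\big\}.$$

For problem P2, one takes $A_i=\partial g_i$, $B=\nabla f$ and $C=\partial h$, under the following hypotheses. Here $0\in\operatorname{sri}S$ means that the cone generated by $S$ is a closed subspace.

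(h1) $f$ is convex and differentiable, and $\nabla f$ satisfies H1.

(h2) $h$ and the $g_i$ are proper, convex and lower semicontinuous, and $g_i=g_i\circ P_{\mathcal H_i}$.

(h3) $F$ has a minimizer, $0\in\operatorname{sri}(\operatorname{dom}h-\bigcap_i\operatorname{dom}g_i)$, and $0\in\operatorname{sri}(\operatorname{dom}g_i-\bigcap_{j<i}\operatorname{dom}g_j)$ for each $i$.

The parameters are subject to three conditions.

(C1) $\kappa\stackrel{\text{def}}{=}\|L^{1/2}\Gamma L^{1/2}\|<4$, and $\Gamma(\mathcal H_i)\subseteq\mathcal H_i$ for each $i$.

(C2) Each $W_i$ vanishes on $\mathcal H_i^\perp$, is strongly positive on $\mathcal H_i$ and commutes with $\Gamma$; moreover $\sum_iW_i=\mathrm{Id}$.

(C3) With $\beta\stackrel{\text{def}}{=}1-\kappa/4$ and the notation (2.1), $\rho_k\in\,]0,2\beta[$ and $t_k\to+\infty$.

Raguet assumes $\kappa<2$; the bound $4$ is that of Dao and Phan (2021). From $z_0\in\prod_i\mathcal H_i$, the algorithm iterates

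$$\begin{aligned}
x_k&=J_{\Gamma C}\Big(\sum_{i}W_iz_{i,k}\Big),\qquad \tilde x_k=x_k+c_k,\\
z_{i,k+1}&=z_{i,k}+\rho_k\Big(J_{W_i^{-1}\Gamma A_i}\big((2\tilde x_k-\Gamma(B\tilde x_k+b_k))^{\mathcal H_i}-z_{i,k}\big)+a_{i,k}-\tilde x_k^{\mathcal H_i}\Big),
\end{aligned} \tag{3.1}$$

with errors $a_{i,k}\in\mathcal H_i$ and $b_k,c_k\in\mathcal H$. We state convergence for $x_k$; it carries over to $\tilde x_k$ whenever $c_k\to0$.

A *tolerance* is a nonnegative sequence $(\varepsilon_k)_{k\in\mathbb N}$. A *run* with this tolerance is any instance of (3.1) in which

$$\rho_k\Big(\sum_i\|a_{i,k}\|+\|b_k\|+\|c_k\|\Big)\le\varepsilon_k\quad\text{for all }k.$$

We weight the errors according to their age through

$$E_k(\theta)\stackrel{\text{def}}{=}\sum_{j=0}^{k-1}\frac{\varepsilon_j}{(1+t_k-t_{j+1})^{\theta}} .$$

An operator is *uniformly monotone* if $\langle x-y\mid u-v\rangle\ge\phi(\|x-y\|)$ for all $(x,u),(y,v)$ in its graph, with $\phi$ nondecreasing and vanishing only at $0$. It is *strongly monotone* if one can take $\phi(s)=\mu s^2$ with $\mu>0$. For $A_i$, these properties are understood on $\mathcal H_i$.

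**Theorem 3.1.** *Assume H1–3 and C1–3, and let $\bar x\in\operatorname{zer}M$. Select one of the operators $A_i$, $B$, $C$. Set $P=P_{\mathcal H_i}$ if it is $A_i$, and $P=\mathrm{Id}$ otherwise.*

(i) *If the selected operator is uniformly monotone and $E_k(0)E_k(\tfrac12)\to0$, then $Px_k\to P\bar x$ strongly in every run.*

(ii) *If it is strongly monotone and $\sup_k\rho_k<2\beta$, there exist $K$ and $\bar z$, independent of the tolerance and of the run, such that for all $k$,*
$$\|Px_k-P\bar x\|\le K\Big(\frac{\|z_0-\bar z\|}{(1+t_k)^{1/4}}+E_k(\tfrac14)\Big).$$
*In particular, $E_k(\frac14)\to0$ implies $Px_k\to P\bar x$.*

(iii) *The last condition is exact. There is one problem satisfying H1–3, with $C$ strongly monotone, such that for all parameters $(\rho_k)$ as in* (ii) *and every tolerance with $E_k(\frac14)\not\to0$, some run fails to converge weakly to the solution.*

Summable tolerances satisfy the condition in (i), by dominated convergence. Thus (i) contains the strong convergence statement of Raguet's theorem.

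**Corollary 3.1.** *Assume H1–3 and C1–2, and let the $\rho_k$ lie in a compact subset of $]0,2\beta[$.*

(i) *A nonincreasing tolerance guarantees $Px_k\to P\bar x$ for all problems with a uniformly monotone operator if, and only if, $\varepsilon_k=o(k^{-3/4})$. Sufficiency does not need the tolerance to be nonincreasing.*

(ii) *A tolerance guarantees it for all problems with a strongly monotone operator if, and only if, $\sum_{j<k}\varepsilon_j(k-j)^{-1/4}\to0$. This holds whenever $\sum_k\varepsilon_k^s<+\infty$ for some $s\in[1,4/3[$.*

We now consider one problem at a time. A tolerance is *weakly* (respectively *strongly*) *admissible* if $(x_k)$ converges weakly (respectively strongly) to a solution in every run. It is *vanishing* if

$$\sum_{j\,:\,t_k\le t_j\le t_k+1}\varepsilon_j\xrightarrow[k\to+\infty]{}0 .$$

For parameters as in corollary 3.1, this just means $\varepsilon_k\to0$.

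A sequence $(y_m)$ is *stationary* if there exist $w_m\in My_m$ with $w_m\to0$. Problem P1 is *weakly* (respectively *strongly*) *well-posed* if every stationary sequence converges weakly (respectively strongly); see Lemaire (1998) for notions of this kind. Interleaving with a constant sequence shows that the limit is then the unique solution.

**Theorem 3.2.** *Assume H1–4 and C1–3.*

(i) *If problem P1 is weakly (respectively strongly) well-posed, every vanishing tolerance is weakly (respectively strongly) admissible.*

(ii) *Otherwise, no nonsummable tolerance is weakly (respectively strongly) admissible.*

For problem P2, hypothesis H4 follows from h2–3.

**Corollary 3.2.** *Assume h1–3 and C1–3, and take any vanishing, nonsummable tolerance. It is weakly admissible if, and only if, $F$ is coercive and has a unique minimizer. It is strongly admissible if, and only if, every minimizing sequence of $F$ converges strongly. In finite dimension, both conditions reduce to uniqueness of the minimizer.*

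### 3.2 Convergence Proof without Qualification

We first normalize. Endow $\mathcal H$ with the inner product $\langle\Gamma^{-1}\cdot\mid\cdot\rangle$, and replace $A_i,B,C,b_k$ by $\Gamma A_i,\Gamma B,\Gamma C,\Gamma b_k$. Since $\Gamma$ commutes with $P_{\mathcal H_i}$ and $W_i$, this preserves the hypotheses, the monotonicity properties and well-posedness. Tolerances change only by constant factors. We may thus suppose that $\Gamma=\mathrm{Id}$ and, because the original operators satisfy $\Gamma\preceq\kappa L^{-1}$, that $B$ is $\kappa^{-1}$-cocoercive.

Following Raguet (2019), let $\boldsymbol{\mathcal H}\stackrel{\text{def}}{=}\prod_i\mathcal H_i$, with inner product $\sum_i\langle W_iz_i\mid z_i'\rangle$. The operator $\Sigma\colon z\mapsto\sum_iW_iz_i$ has adjoint $\Sigma^*\colon x\mapsto(x^{\mathcal H_i})_i$, and $\Sigma\Sigma^*=\mathrm{Id}$. The operator $\boldsymbol A\stackrel{\text{def}}{=}\prod_iW_i^{-1}A_{i|\mathcal H_i}$ is maximally monotone on $\boldsymbol{\mathcal H}$, and $M=\Sigma\boldsymbol A\Sigma^*+B+C$. Define

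$$Xz\stackrel{\text{def}}{=}J_C\Sigma z,\qquad Rz\stackrel{\text{def}}{=}\Sigma^*Xz-J_{\boldsymbol A}\big(\Sigma^*(2Xz-BXz)-z\big).$$

The map $X$ is nonexpansive. Since resolvents and $B$ are Lipschitz, there is a constant $K_0$ such that every run satisfies

$$x_k=Xz_k,\qquad\|z_{k+1}-T_kz_k\|\le K_0\varepsilon_k. \tag{3.2}$$

Conversely, for some $c_0>0$, every value of $z_{k+1}-T_kz_k$ of norm at most $c_0\varepsilon_k$ can be produced within the tolerance by the errors $a_{i,k}$ alone.

We also use the graph of the perturbed primal-dual problem,

$$\mathcal G\stackrel{\text{def}}{=}\big\{(x,w,d,u)\in\mathcal H^2\times\boldsymbol{\mathcal H}^2\ \big|\ u\in\boldsymbol A(\Sigma^*x-d),\ \ w-\Sigma u\in Bx+Cx\big\}.$$

Note that $w\in Mx$ if, and only if, $(x,w,0,u)\in\mathcal G$ for some $u$. Writing $\Delta$ for differences between two elements of $\mathcal G$, we have

$$p\stackrel{\text{def}}{=}\langle\Delta x\mid\Delta w\rangle-\langle\Delta d\mid\Delta u\rangle=\langle\Sigma^*\Delta x-\Delta d\mid\Delta u\rangle+\langle\Delta x\mid\Delta w-\Sigma\Delta u\rangle\ge0. \tag{3.3}$$

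Indeed, $p$ is the sum of the $n+2$ nonnegative monotonicity products of the $A_i$ at the points $x^{\mathcal H_i}-d_i$, and of $B$ and $C$ at the points $x$. The next proposition restates in these terms the averagedness estimate of Davis and Yin (2017) and Dao and Phan (2021).

**Proposition 3.1.** *The following statements hold.*

(i) *For $z\in\boldsymbol{\mathcal H}$, with $x=Xz$ and $r=Rz$, the point $G(z)\stackrel{\text{def}}{=}(x,\Sigma r,r,\Sigma^*(x-Bx)-z+r)$ belongs to $\mathcal G$.*

(ii) *The quantity $p$ attached to $G(z)$ and $G(z')$ satisfies $q(z,z')\ge\beta\max\{p,\|Rz-Rz'\|^2\}$.*

(iii) *If $(y,w,0,u)\in\mathcal G$, then $\zeta=\Sigma^*(y-By+w)-u$ satisfies $X\zeta=y$ and $\|R\zeta\|\le\|w\|$.*

*Proof.* (i). This follows from the definition of the two resolvents and from $\Sigma\Sigma^*=\mathrm{Id}$.

(ii). Substituting in (3.3) gives $p=q(z,z')-\|\Delta r\|^2+\langle\Sigma\Delta r\mid Bx-Bx'\rangle$. Cocoercivity gives $\|Bx-Bx'\|^2\le\kappa p$. Hence
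$$q(z,z')\ge p+\|\Delta r\|^2-\sqrt{\kappa p}\,\|\Delta r\|,$$
and it remains to complete the square in $\sqrt p$ or in $\|\Delta r\|$.

(iii). We have $\Sigma\zeta\in y+Cy$, so $X\zeta=y$. Then $R\zeta=J_{\boldsymbol A}(\Sigma^*y+u)-J_{\boldsymbol A}(\Sigma^*y+u-\Sigma^*w)$. ∎

In particular, $R$ is $\beta$-cocoercive, and every solution is of the form $X\bar z$ with $R\bar z=0$. The main estimate is part (b) of the following theorem. Part (a) is a Hilbert space variant of the bound of Bravo et al. (2019).

**Theorem 3.3.** *In the setting of § 2.1, suppose that $R\bar z=0$ and $\|z_{k+1}-T_kz_k\|\le\eta_k$ for all $k\in\mathbb N$. Set $\eta_{-1}=\|z_0-\bar z\|$ and $\hat E_k(\theta)=\sum_{j=-1}^{k-1}\eta_j(1+t_k-t_{j+1})^{-\theta}$.*

(a) *We have $\|z_k-\bar z\|\le\hat E_k(0)$ and $\|Rz_k\|\le8\beta^{-1}\hat E_k(\frac12)$.*

(b) *Suppose that $\lambda\stackrel{\text{def}}{=}\inf_k(2\beta-\rho_k)>0$, and that a map $Y$ satisfies $\|Yz-Yz'\|^2\le q(z,z')$ for all $z,z'$. Then*
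$$\|Yz_k-Y\bar z\|\le\big(4\beta^{-1/2}+16\lambda^{-1}\big)\,\hat E_k(\tfrac14).$$

*Proof.* Extend the sequences to $j<0$ by $z_j=\bar z$, $\rho_j=\rho_0$ and $t_j=j\tau_0$, with $\eta_j=0$ for $j<-1$. The hypothesis then holds for all integers.

Fix $k$. For $m\in\mathbb N$, let $k_m$ be the largest $j\le k$ such that $1+t_k-t_j\ge16^m$. Then $k_0=k$ and, since $\tau_j\le1$,

$$16^m\le1+t_k-t_{k_m}\le16^m+1. \tag{3.4}$$

Set $\sigma_m=\sum_{k_{m+1}\le j<k_m}\eta_j$. For these indices $j$ we have $1+t_k-t_{j+1}<16^{m+1}$, so

$$\sum_m4^{-m}\sigma_m\le4\hat E_k(\tfrac12),\qquad\sum_m2^{-m}\sigma_m\le2\hat E_k(\tfrac14). \tag{3.5}$$

Let $(z^m_j)_{j\ge k_m}$ be the exact orbit issued from $z_{k_m}$ at time $k_m$. Then $z^0_k=z_k$, and $z^m\equiv\bar z$ for large $m$. Moreover $\|z^m_j-z^{m+1}_j\|\le\sigma_m$ for $j\ge k_m$, and (2.2) yields

$$\sum_{j=k_m}^{k-1}\tau_j\,q(z^m_j,z^{m+1}_j)\le\beta\sigma_m^2. \tag{3.6}$$

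(a). The first bound follows from nonexpansiveness of the $T_j$. For the second, let $m\ge1$ and set $\nu_m=\|Rz^m_{k_{m-1}}\|$. By (3.4), $t_{k_{m-1}}-t_{k_m}\ge16^m/4$. Thus (3.6) provides $j\in[k_m,k_{m-1}[$ with $\|Rz^m_j-Rz^{m+1}_j\|\le2\cdot4^{-m}\sigma_m$. Residuals are nonincreasing along exact orbits, so

$$\nu_m\le\|Rz_j^m\|\le\|Rz^{m+1}_j\|+2\cdot4^{-m}\sigma_m\le\nu_{m+1}+2\cdot4^{-m}\sigma_m .$$

As $\nu_m=0$ for large $m$, we obtain

$$\nu_m\le2\sum_{l\ge m}4^{-l}\sigma_l. \tag{3.7}$$

Finally, $R$ is $\beta^{-1}$-Lipschitz, so $\|Rz_k\|\le\nu_1+\sigma_0/\beta$. We conclude with (3.5).

(b). Set $\delta^m_j=\|Yz^m_j-Yz^{m+1}_j\|$, so that $\|Yz_k-Y\bar z\|\le\sum_m\delta^m_k$. The map $Y$ is $\beta^{-1/2}$-Lipschitz. Hence $\delta_k^m\le2\beta^{-1/2}2^{-m}\sigma_m$ for $m\in\{0,1\}$.

Let $m\ge2$, and let $j$ range over $[k_{m-1},k[$. Both orbits $z^m$ and $z^{m+1}$ are exact there, with residuals at most $\nu_m$ and $\nu_{m+1}$. Note also that $\tau_j/(\beta\rho_j^2)\ge\lambda^2/\tau_j$. From (3.6), and from (2.3) with Minkowski's inequality, we get respectively

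$$\sum_j\tau_j(\delta^m_j)^2\le\sigma_m^2,\qquad\Big(\sum_j\frac{(\delta^m_{j+1}-\delta^m_j)^2}{\tau_j}\Big)^{1/2}\le\omega_m\stackrel{\text{def}}{=}\frac{\nu_m+\nu_{m+1}}{\lambda}.$$

Since $\sum_j\tau_j\ge16^{m-1}-1\ge4^m/4$, some $j$ in this range satisfies $(\delta_j^m)^2\le4\cdot4^{-m}\sigma_m^2$. From this index up to $k-1$, sum the identity

$$(\delta^m_{j+1})^2-(\delta^m_j)^2=2\delta^m_j(\delta^m_{j+1}-\delta^m_j)+(\delta^m_{j+1}-\delta^m_j)^2 .$$

The Cauchy–Schwarz inequality and $\tau_j\le1$ give

$$(\delta^m_k)^2\le4\cdot4^{-m}\sigma_m^2+2\sigma_m\omega_m+\omega_m^2\le\big(2\cdot2^{-m}\sigma_m+2^m\omega_m\big)^2 .$$

By (3.7),

$$\sum_{m\ge2}2^m\omega_m\le\frac4\lambda\sum_l4^{-l}\sigma_l\sum_{m=0}^{l}2^m\le\frac8\lambda\sum_l2^{-l}\sigma_l .$$

Altogether, $\sum_m\delta^m_k\le(2\beta^{-1/2}+8\lambda^{-1})\sum_m2^{-m}\sigma_m$, and (3.5) ends the proof. ∎

*Proof of theorem 3.1* (i) *and* (ii). Take $\bar z$ with $R\bar z=0$ and $X\bar z=\bar x$, and apply theorem 3.3 with $\eta_k=K_0\varepsilon_k$.

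(i). The sequence $E_k(0)$ is nondecreasing, so the hypothesis forces $E_k(\frac12)\to0$. Also $E_k(0)(1+t_k)^{-1/2}\le E_k(\frac12)$. It follows that $\hat E_k(\frac12)$ and $\hat E_k(0)\hat E_k(\frac12)$ tend to zero. By (a), $Rz_k\to0$ and $q(z_k,\bar z)\to0$.

By proposition 3.1 (ii), the monotonicity product of the selected operator tends to zero. For $B$ or $C$, this gives $\phi(\|x_k-\bar x\|)\to0$. For $A_i$, it gives $\phi(\|Px_k-P\bar x-(Rz_k)_i\|)\to0$. In each case $Px_k\to P\bar x$.

(ii). The same use of proposition 3.1 (ii), now at two arbitrary points and with $\phi(s)=\mu s^2$, gives a constant $K_1$ such that $\|PXz-PXz'\|^2\le K_1q(z,z')$. Apply (b) to $Y=K_1^{-1/2}PX$. ∎

Statement (iii) is proved in § 4.1.

*Proof of corollary 3.1.* Here $E_k(\theta)$ is within constant factors of $\sum_{j<k}\varepsilon_j(k-j)^{-\theta}$.

(i). If $\varepsilon_k=o(k^{-3/4})$, then $E_k(0)=o(k^{1/4})$. Splitting the sum at $k/2$ gives $E_k(\frac12)=o(k^{-1/4})$, so theorem 3.1 (i) applies. Conversely, a nonincreasing tolerance satisfies $\sum_{j<k}\varepsilon_j(k-j)^{-1/4}\ge k^{3/4}\varepsilon_k$, so necessity follows from theorem 3.1 (iii).

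(ii). The equivalence is theorem 3.1 (ii) and (iii). For the last claim we may take $s\in\,]1,4/3[$. The conjugate exponent $s'$ then exceeds $4$, so $(k^{-1/4})_{k\ge1}\in\ell^{s'}$. The convolution of a sequence in $\ell^s$ with one in $\ell^{s'}$ tends to zero. ∎

### 3.3 Convergence Proof under Qualification

We use three classical facts (Bauschke and Combettes, 2017, chapters 25, 21 and 16). In them, $\Lambda$ is a bounded linear operator between Hilbert spaces.

(F1) If $N$ and $N'$ are maximally monotone and the cone generated by $\Lambda\operatorname{dom}N-\operatorname{dom}N'$ is a closed subspace, then $N+\Lambda^*N'\Lambda$ is maximally monotone.

(F2) If a maximally monotone operator is locally bounded at a point of its domain, this point is interior to the domain.

(F3) If $\varphi$ and $\psi$ are proper, convex and lower semicontinuous, and $0\in\operatorname{sri}(\Lambda\operatorname{dom}\varphi-\operatorname{dom}\psi)$, then $\partial(\varphi+\psi\circ\Lambda)=\partial\varphi+\Lambda^*\partial\psi\,\Lambda$.

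Even for a well-posed problem, vanishing errors can send $z_k$ to infinity. We show that this happens only in directions that the algorithm does not see. Note that $\mathcal D=\Sigma^*\operatorname{dom}C-\operatorname{dom}\boldsymbol A$, and let $P_V$ be the orthogonal projector onto $V$ in $\boldsymbol{\mathcal H}$.

**Proposition 3.2.** *Under H1–4, with $\bar x\in\operatorname{zer}M$, the following statements hold.*

(i) *$M$ is maximally monotone, $\operatorname{ran}R\subseteq V$, $R=RP_V$ and $X=XP_V$. In particular, some $\bar z\in V$ satisfies $R\bar z=0$ and $X\bar z=\bar x$.*

(ii) *If $(y_m,w_m,0,u_m)\in\mathcal G$ and $(y_m,w_m)$ is bounded, then $(P_Vu_m)$ is bounded.*

(iii) *If $(z_k)$ is bounded and $Rz_k\to0$, then $Xz_k-J_MXz_k\to0$.*

(iv) *If $0\in\operatorname{int}\operatorname{ran}M$, there is $K\ge1$ such that $\|z-\bar z\|\le K(1+q(z,\bar z))$ for all $z\in V$.*

(v) *If there is an unbounded stationary sequence, then for every $s>0$ there is a stationary sequence $(y'_m)$ with $\|y_m'-\bar x\|\to s$.*

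*Proof.* (i). The operator $B+C$ is maximally monotone with domain $\operatorname{dom}C$, so F1 applies to $M$. Next, $Rz\in\mathcal D$ and $\Sigma^*(Xz-Xz')\in\mathcal D-\mathcal D\subseteq V$. If $z-z'\in V^\perp$, we therefore have $q(z,z')=0$, whence $Rz=Rz'$. By firm nonexpansiveness of $J_C$, we also have $\|Xz-Xz'\|^2\le\langle\Sigma^*(Xz-Xz')\mid z-z'\rangle=0$.

(ii). Each $d\in\mathcal D$ appears in some $(x,w,d,u)\in\mathcal G$. By (3.3),
$$\langle d\mid u_m\rangle\ge\langle d\mid u\rangle-\langle x-y_m\mid w-w_m\rangle .$$
Thus $\langle d\mid u_m\rangle$ is bounded below for every $d$ in the subspace $V$. The uniform boundedness principle applies.

(iii). The sequence $G(z_k)=(x_k,\Sigma r_k,r_k,u_k)$ is bounded, and so are $y_k=J_Mx_k$ and $w_k=x_k-y_k\in My_k$. Choose $u_k'$ with $(y_k,w_k,0,u'_k)\in\mathcal G$. As $r_k\in V$, inequality (3.3) reads
$$\|w_k\|^2\le\langle w_k\mid\Sigma r_k\rangle-\langle r_k\mid u_k-P_Vu_k'\rangle .$$
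The right-hand side tends to zero by (ii).

(iv). Write $G(\bar z)=(\bar x,0,0,\bar u)$. For $z\in V$, write $G(z)=(x,\Sigma r,r,u)$ and $s=1+q(z,\bar z)$. By proposition 3.1 (ii), both $\|r\|$ and $p=\langle x-\bar x\mid\Sigma r\rangle-\langle r\mid u-\bar u\rangle$ are at most $s/\beta$. For a fixed $(x',w',d',u')\in\mathcal G$, inequality (3.3) gives

$$\langle x-x'\mid w'\rangle-\langle d'\mid u-u'\rangle\le p+\langle\bar x-x'\mid\Sigma r\rangle-\langle r\mid\bar u-u'\rangle .$$

Hence $\langle x/s\mid w'\rangle-\langle d'\mid u/s\rangle$ is bounded above as $z$ ranges over $V$.

With $d'=0$, the vector $w'$ can be any point of a ball around $0$. By the uniform boundedness principle, $x/s$ is bounded. Letting then $d'$ be any point of $\mathcal D$, we find likewise that $P_Vu/s$ is bounded. Since $z=P_V(\Sigma^*(x-Bx)+r-u)$ and $B$ is Lipschitz, $z/s$ is bounded.

(v). Passing to a subsequence, let $w_m\in My_m$ with $w_m\to0$ and $\alpha_m\stackrel{\text{def}}{=}s/\|y_m-\bar x\|\le1$. Set
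$$\xi_m=(1-\alpha_m)\bar x+\alpha_my_m,\qquad y_m'=J_M\xi_m,\qquad w_m'=\xi_m-y_m'\in My_m' .$$
Then $\|y_m'-\bar x\|\le\|\xi_m-\bar x\|=s$. Add the inequalities $\langle y'_m-\bar x\mid w'_m\rangle\ge0$ and $\langle y'_m-y_m\mid w'_m-w_m\rangle\ge0$ with weights $1-\alpha_m$ and $\alpha_m$. This gives
$$\|w'_m\|^2\le\alpha_m\|y'_m-y_m\|\,\|w_m\|\le2s\|w_m\|\to0,$$
and consequently $\|y_m'-\bar x\|\to s$. ∎

*Proof of theorem 3.2.* (i). Stationary sequences are bounded, so $M^{-1}$ is locally bounded at $0$. By F2, $0\in\operatorname{int}\operatorname{ran}M$; let $K$ be given by proposition 3.2 (iv). Replacing $z_k$ with $P_Vz_k$ changes neither $x_k$ nor the validity of (3.2). We thus suppose $z_k\in V$.

We first show that $(z_k)$ is bounded. Cut $\mathbb N$ into consecutive blocks $[k,k'[$, where $k'$ is the first index with $t_{k'}-t_k\ge1$. The total error per block tends to zero. Let $\delta=\|z_k-\bar z\|$, and let $\delta'$ be the distance to $\bar z$, at time $k'$, of the exact orbit issued from $z_k$. During the block, this orbit stays in $V$ and at distance at least $\delta'$ from $\bar z$. If $\delta'\ge2K$, then $q(\cdot,\bar z)\ge\delta'/(2K)$ along it, and (2.2) gives

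$$\delta^2\ge\delta'^2+\frac{\delta'}{2K}\ge\Big(\delta'+\frac1{8K}\Big)^2 .$$

So $\delta'\le\max\{2K,\delta-1/(8K)\}$ in all cases. Once the error per block is below $1/(8K)$, we get $\|z_{k'}-\bar z\|\le\max\{2K+1,\|z_k-\bar z\|\}$. The sequence is thus bounded at the ends of the blocks, and hence inside them.

Next, fix $\Theta>0$. For large $k$, let $j$ be the largest index with $t_k-t_j\ge\Theta$. By (2.2) and (2.3), the exact orbit issued from $z_j$ has residual at most $\|z_j-\bar z\|/\sqrt\Theta$ at time $k$. Therefore

$$\|Rz_k\|\le\frac{\sup_l\|z_l-\bar z\|}{\sqrt\Theta}+\frac{K_0}\beta\sum_{l=j}^{k-1}\varepsilon_l .$$

The last sum meets at most $\Theta+3$ blocks, and $j\to+\infty$ with $k$, so it tends to zero. As $\Theta$ is arbitrary, $Rz_k\to0$.

By proposition 3.2 (iii), $x_k-J_Mx_k\to0$. In particular $(J_Mx_k)$ is stationary. It converges to the solution in the required sense, and so does $(x_k)$.

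(ii). Suppose $\sum_k\varepsilon_k=+\infty$. We claim that, given a bounded stationary sequence $(y_m)$ and $\delta>0$, any run defined up to time $k$ can be continued so that some later $x_{k'}$ is within $\delta$ of some $y_m$.

Propositions 3.1 (iii) and 3.2 (i)–(ii) provide a bounded sequence $(\zeta_m)$ with $X\zeta_m=y_m$ and $R\zeta_m\to0$. Choose first $k'>k$, and then $m$, such that

$$c_0\sum_{j=k}^{k'-1}\varepsilon_j\ge\sup_l\|z_k-\zeta_l\|,\qquad 2(k'-k)\|R\zeta_m\|\le\delta .$$

For $k\le j<k'$, let $z_{j+1}$ be the point nearest to $\zeta_m$ in the closed ball of center $T_jz_j$ and radius $c_0\varepsilon_j$. Then
$$\|z_{j+1}-\zeta_m\|\le\big(\|z_j-\zeta_m\|-c_0\varepsilon_j\big)_++2\|R\zeta_m\| .$$
By induction,
$$\|z_{k'}-\zeta_m\|\le\Big(\|z_k-\zeta_m\|-c_0\sum_{j=k}^{k'-1}\varepsilon_j\Big)_++2(k'-k)\|R\zeta_m\|\le\delta .$$
Since $X$ is nonexpansive, the claim follows.

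If some stationary sequence is unbounded, apply the claim in turn to tails of the sequences of proposition 3.2 (v), for $s=1,2,\dots$. The resulting $(x_k)$ is unbounded, so it does not converge weakly.

Otherwise, the failure of weak (respectively strong) well-posedness provides $\delta>0$ and a bounded stationary sequence with $\psi(y_m-\bar x)\ge3\delta$ for all $m$. Here $\psi$ is a linear form of norm one (respectively the norm). Apply the claim alternately to this sequence and to the constant sequence $\bar x$. Then $\psi(x_k-\bar x)$ is at least $2\delta$ infinitely often and at most $\delta$ infinitely often. Hence $(x_k)$ does not converge weakly (respectively strongly). ∎

**Remark 3.1.** By proposition 3.2 (v), well-posedness under H4 need only be tested on bounded stationary sequences. The problem is therefore strongly well-posed if $M$ is uniformly monotone, or if $\mathcal H$ is finite-dimensional and the solution is unique.

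**Proposition 3.3.** *Under h1–3, hypotheses H1–4 hold and $M=\partial F$.*

*Proof.* Hypotheses H1–2 are clear. Write $\varphi_1,\dots,\varphi_{n+1}$ for $g_1,\dots,g_n,h$. After a translation, $0$ belongs to all their domains. Let $\mathcal K_j$ be the cone generated by $\operatorname{dom}\varphi_j$. We show by induction that the convex cone

$$V_m=\{(x-x_1,\dots,x-x_m)\mid x\in\mathcal H,\ x_j\in\mathcal K_j\}$$

is a closed subspace. This is clear for $V_1=\mathcal H$; assume it for $V_m$.

The cone $V_{m+1}$ projects onto $V_m$. Its fiber over $0$ is $N=\bigcap_{j\le m}\mathcal K_j-\mathcal K_{m+1}$, a closed subspace by h3. If $(a,b)\in V_{m+1}$, choose $(-a,b')\in V_{m+1}$. Then $b+b'\in N$, so $(-a,-b)=(-a,b')+(0,-b-b')\in V_{m+1}$. Thus $V_{m+1}$ is a subspace, and its fibers are closed.

The set of the $(x-x_j)_{j\le m}$ with $\|x\|\le1$, $\|x_j\|\le1$ and $\varphi_j(x_j)\le\varphi_j(0)+1$ is convex, weakly compact and absorbing in $V_m$. By Baire's theorem it is a neighborhood of $0$ in $V_m$. Taking $x_{m+1}=0$, we see that each $a\in V_m$ has a lift $(a,b)\in V_{m+1}$ with $\|b\|\le K\|a\|$, for a fixed $K$. Now let $(a_l,b_l)\in V_{m+1}$ tend to $(a,b)$. Adding such lifts of $a-a_l$ gives points of the fiber over $a$ that tend to $b$. Hence $V_{m+1}$ is closed.

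Let $\boldsymbol g(y)=\sum_ig_i(y_i)$ on $\boldsymbol{\mathcal H}$, so that $\partial\boldsymbol g=\boldsymbol A$, and set $\mathcal D'=\Sigma^*\operatorname{dom}h-\operatorname{dom}\boldsymbol g$. Since $g_i=g_i\circ P_{\mathcal H_i}$, the cone generated by $\mathcal D'$ is $\{d\in\boldsymbol{\mathcal H}\mid(d,0)\in V_{n+1}\}$, a closed subspace.

For $d\in\frac12\mathcal D'$, convexity gives $\mathcal D'-d\supseteq\frac12\mathcal D'$, so $\mathcal D'-d$ generates the same cone. By F3, the function $h+\boldsymbol g(\Sigma^*\cdot-d)$ has subdifferential $C+\Sigma\boldsymbol A(\Sigma^*\cdot-d)$. This function is proper, convex and lower semicontinuous, so it is subdifferentiable somewhere, and $d\in\mathcal D$. Thus $\frac12\mathcal D'\subseteq\mathcal D\subseteq\mathcal D'$, which proves H4. The case $d=0$ gives $M=\partial F$, and hence H3. ∎

*Proof of corollary 3.2.* Let $\bar x$ minimize $F$. Suppose that all minimizing sequences converge weakly. Then $\bar x$ is unique, and some set $\{F\le\min F+\delta\}$ with $\delta>0$ is bounded. By convexity, $F(y)-\min F\ge c\|y-\bar x\|$ outside a ball, for some $c>0$, so $F$ is coercive. Conversely, coercivity and uniqueness imply weak convergence of minimizing sequences, by weak lower semicontinuity.

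In that situation, the inequality $F(y_m)-\min F\le\|w_m\|\,\|y_m-\bar x\|$ for $w_m\in\partial F(y_m)$ shows that stationary sequences are bounded, and then that they are minimizing. In the other direction, Ekeland's principle places every minimizing sequence at vanishing distance from a stationary one.

Weak (respectively strong) well-posedness is therefore equivalent to weak (respectively strong) convergence of all minimizing sequences. We conclude with proposition 3.3, theorem 3.2 and remark 3.1. ∎

## 4 Illustration

### 4.1 A Problem Attaining the Bound

We prove theorem 3.1 (iii). Shifts and sums of Bernoulli variables are familiar from the study of residuals of averaged iterations (Cominetti et al., 2014). Here we observe one coordinate of such an iteration through the resolvent of a strongly monotone operator.

Let $\mathcal H=\ell^2(\mathbb N)$, let $e=(1,0,0,\dots)$, and let $S$ be the shift $(Sz)(m)=z(m+1)$. Take $n=1$, $\Gamma=W_1=\mathrm{Id}$ and $B=0$, which satisfies H1 with $L=\kappa\,\mathrm{Id}$ for any $\kappa\in\,]0,4[$. Define $C$ and $A_1$ by

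$$C=\mathrm{Id}+N_{\mathbb Re},\qquad J_{A_1}=\tfrac12(\mathrm{Id}-S),$$

where $N_{\mathbb Re}$ is the normal cone of the line $\mathbb Re$. The second map is firmly nonexpansive, so $A_1$ is maximally monotone. The operator $C$ is maximally and strongly monotone, and the unique solution is $0$.

We have $J_Cz=\frac12z(0)e$ and $Se=0$. With $b_k=c_k=0$, iteration (3.1) becomes

$$x_k=\tfrac12z_k(0)\,e,\qquad z_{k+1}=\Big(1-\frac{\rho_k}2\Big)z_k+\frac{\rho_k}2Sz_k+\rho_ka_{1,k}.$$

Let $\pi_{j,k}\in\ell^2(\mathbb N)$ be the law of a sum of independent Bernoulli variables with parameters $\rho_l/2$, for $j<l<k$. Starting from $z_0=0$, we obtain

$$z_k(0)=\sum_{j<k}\langle\pi_{j,k}\mid\rho_ja_{1,j}\rangle. \tag{4.1}$$

With $\lambda=\inf_l(2\beta-\rho_l)$, the variance $v$ of $\pi_{j,k}$ is at most $(t_k-t_{j+1})/(2\lambda)$. By Chebyshev's inequality, a set of at most $4\sqrt v+1$ integers carries mass at least $3/4$. The Cauchy–Schwarz inequality then gives

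$$\|\pi_{j,k}\|\ge\tfrac34(4\sqrt v+1)^{-1/2}\ge c\,(1+t_k-t_{j+1})^{-1/4},$$

where $c>0$ depends only on $\lambda$.

Suppose that $\limsup_kE_k(\frac14)>\delta>0$. Each fixed term of $E_k(\frac14)$ tends to zero as $k\to+\infty$. We can therefore choose $0=k_0<k_1<\cdots$ such that, for all $m\ge1$,

$$\sum_{k_{m-1}\le j<k_m}\varepsilon_j(1+t_{k_m}-t_{j+1})^{-1/4}\ge\delta .$$

For $k_{m-1}\le j<k_m$, set $\rho_ja_{1,j}=\varepsilon_j\pi_{j,k_m}/\|\pi_{j,k_m}\|$. This respects the tolerance, and all terms in (4.1) are nonnegative. Hence $\langle x_{k_m}\mid e\rangle\ge c\delta/2$ for all $m\ge1$, and $(x_k)$ does not converge weakly to $0$. ∎

In this example $A_1e=e$, so $M=2\,\mathrm{Id}+N_{\mathbb Re}$ is maximally and strongly monotone. Yet with constant relaxation, the vanishing tolerance $(k+1)^{-3/4}$ is not admissible. Hypothesis H4 in theorem 3.2 (i) can therefore be neither removed nor replaced by maximality of the sum.

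### 4.2 A Graph-Structured Inverse Problem

The electroencephalography problem of Raguet (2019, § 4.1) combines a least-squares term, a graph total variation, a weighted $\ell_1$-norm and a positivity constraint. It is finite-dimensional, and the $g_i$ are finite everywhere, so h1–3 hold when the $\ell_1$ weights are positive. There are far fewer observations than unknowns, and no term is strongly convex.

Corollary 3.2 nevertheless settles the question for constant relaxation. If the minimizer is unique, the iterates converge to it under any errors tending to zero. If it is not, every nonsummable tolerance allows a divergent run.

## 5 Conclusion

Summability can be weakened in the strong convergence theorem for the forward-Douglas–Rachford algorithm, up to the sharp order $o(k^{-3/4})$. For qualified problems, either it can be replaced by convergence of the errors to zero, or it cannot be weakened at all. Two questions are left open in the absence of qualification. One is the exact condition on tolerances that are not nonincreasing, when the selected operator is uniformly but not strongly monotone. The other is whether the exponent $3/4$ can be lowered in finite dimension or for subdifferentials.
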